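\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,geometry,mathpazo}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Approximate Pairwise Stability: Thick Many-to-One Markets with Arbitrary Hospital Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pairwise stability in finite matching markets with contracts when hospitals may rank sets of contracts in any way. Let $\ell$ be the average number of hospitals with which a doctor can contract. We prove that every many-to-one market has an individually rational allocation that is blocked by only a share $O((\log\log\ell)^2/\log\ell)$ of the pairs able to contract. The bound is uniform over all preferences and all numbers of doctors and contracts. The share also tends to zero as $\ell\to\infty$ in many-to-many markets, provided that doctors have pseudo-substitutable preferences and bounded quotas and that each pair has boundedly many contracts. Conversely, we construct many-to-one markets in which every individually rational allocation is blocked by a share of order at least $\ell^{-1/2}$. Corewise stability admits no vanishing bound of this kind.
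\end{abstract}

\section{Introduction}

This paper asks how much of pairwise stability survives when hospitals' preferences are unrestricted. Our main result is that, in a many-to-one market where the average doctor has many potential employers, all but a vanishing share of the doctor--hospital pairs can be kept from blocking.

Existence theory has mostly proceeded by restricting preferences. Substitutability guarantees a stable allocation \citep{KC,HM}, and \citet{HK} asked for a condition that is both necessary and sufficient. \citet{G} take up this question for pairwise stability, arguing that deviations in decentralized markets are bilateral. They show that certain complementarities do no harm, since existence holds whenever all preferences are \emph{pseudo-substitutable}. Exact existence cannot be extended to all preferences, however. It already fails when one hospital wants a second doctor only in the presence of a first (Example~\ref{ex:small}).

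Such counterexamples produce a blocking pair. They do not say whether complementarities can destabilize a substantial part of a large market. To address this, call a doctor and a hospital \emph{linked} if some contract joins them, and call the average number $\ell$ of hospitals linked to a doctor the \emph{thickness} of the market. We prove three results for large $\ell$.

\begin{enumerate}[(i)]
\item Every many-to-one market has an individually rational allocation at which a share $O((\log\log\ell)^2/\log\ell)$ of the linked pairs block (Theorem~\ref{th:one}). Hospitals may be arbitrarily large, all agents may differ, and one applicant may change a hospital's entire choice.
\item Suppose each doctor is pseudo-substitutable and signs at most $q$ contracts, and each pair has at most $s$ contracts. For fixed $q$ and $s$, the share again tends to zero, whatever the hospitals' preferences (Theorem~\ref{th:many}).
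\item In some many-to-one markets, the average doctor has at least $\sqrt{\ell}/400$ blocking partners at every individually rational allocation (Theorem~\ref{th:lower}). So the share vanishes, but the number of blocking partners per doctor cannot be bounded.
\end{enumerate}

The main difficulty is that an allocation cannot be repaired by small changes, because removing one doctor can make a hospital's team unacceptable. We therefore let each hospital choose once, from a random set of applicants, and use a fixed point to decide how selective doctors should be. This controls acceptance rates only on average. Hospitals that choose late could infer from their applicants which doctors have already settled for worse jobs, and want exactly those doctors. To prevent this, we run the market in many separate districts that are gradually merged. An entropy inequality shows that a hospital sees too few applicants to track what happened in all the districts they come from.

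\subsection*{The Share of Blocking Pairs as the Measure of Instability}

The share of blocking pairs is the probability that a linked pair, drawn at random and allowed to renegotiate, upsets the allocation. It thus suits markets where deviations come from bilateral encounters, and it was used for that purpose by \citet{EH}. It is the only relaxation we make. Individual rationality holds exactly, no capacity is altered, and a pair counts as blocking however small its gain and however many contracts it would drop.

\subsection*{Related literature}

The closest results concern large markets. \citet{AH}, \citet{CKK}, \citet{JV} and \citet{GV} establish existence with complementarities in continuum models, and \citet{KPR} do so with high probability in random markets with couples. Our bounds hold for every finite market in the stated classes, with no distributional or continuity assumption. We know of no earlier vanishing bound of this generality. Section~\ref{sec:position} gives the comparison.

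Several tools are borrowed. Lemma~\ref{lem:split} is an elementary relative of the entropy inequalities of \citet{CLL}. Bounding a selection bias by mutual information, as in Lemma~\ref{lem:cov}, follows \citet{RZ}. Theorem~\ref{th:many} uses the sampling lemma of \citet{GW} and the sub-preferences of \citet{G}. Theorem~\ref{th:lower} uses the tournaments of \citet{Er}, in the spirit of the lower bounds for approximate Nash equilibria of \citet{An}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} the results. Section~\ref{sec:position} compares them with earlier work, and Section~\ref{sec:final} states what remains open. The longer proofs are in the appendices.

\section{Model and preliminaries}\label{sec:model}

We use the model of \citet{G}. There are finite sets $D$ of doctors, $H$ of hospitals and $X\neq\emptyset$ of contracts. Each contract joins one doctor and one hospital. For $S\subseteq X$, let $S_a$ be the contracts in $S$ that involve agent $a$, and let $X_{dh}=X_d\cap X_h$.

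A subset of $X_a$ is \emph{feasible} if it has at most one contract with each counterpart. Agent $a$ has a strict preference $P_a$ over feasible sets. For any $S\subseteq X$, the best feasible subset of $S_a$ is denoted by $C_a(S)$. A set $S$ is \emph{acceptable} to $a$ if $C_a(S)=S$, so every chosen set is acceptable. The market is \emph{many-to-one} if no doctor has an acceptable set with more than one contract.

An \emph{allocation} is a set $Y\subseteq X$ with every $Y_a$ feasible. It is \emph{individually rational} if every $Y_a$ is acceptable. Agent $a$ \emph{wants} $x$ at $Y$ if $x\notin Y$ and $x\in C_a(Y\cup\{x\})$. The pair $(d,h)$ \emph{blocks} $Y$ if some $x\in X_{dh}$ is wanted at $Y$ by both $d$ and $h$. An individually rational allocation without blocking pairs is \emph{pairwise stable}.

A preference is \emph{substitutable} if $C_a(S')\cap S\subseteq C_a(S)$ whenever $S\subseteq S'$. In that case, subsets of acceptable sets are acceptable.

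\begin{definition}[\citealp{G}]\label{def:pseudo}
A preference $P'_a$ is a \textbf{sub-preference} of $P_a$ if, for each set $S$ acceptable under $P'_a$, (i) $S$ is acceptable under $P_a$, and (ii) each contract wanted at $S$ under $P_a$ is wanted at $S$ under $P'_a$. A preference with a substitutable sub-preference is \textbf{pseudo-substitutable}.
\end{definition}

The following consequence of maximization holds for every preference.

\begin{lemma}\label{lem:want}
Suppose that agent $a$ wants $x$ at $C_a(S)$. Then $x\notin S$ and $x\in C_a(S\cup\{x\})$. If $a$ is a hospital $h$ and $x\in M\subseteq X_{dh}$, then $C_h((S\setminus X_d)\cup M)$ contains a contract of $M$.
\end{lemma}
\begin{proof}
The set $Z=C_a(C_a(S)\cup\{x\})$ contains $x$. It is therefore strictly better than $C_a(S)$, and hence than every feasible subset of $S_a$. This gives the first claim. By feasibility, $x$ is the only contract of $Z$ with $d$, so $Z\subseteq(S\setminus X_d)\cup M$. The choice from the latter set thus cannot lie in $S\setminus X_d$.
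\end{proof}

\section{Approximate pairwise stability}\label{sec:main}

A pair $(d,h)$ is \emph{linked} if $X_{dh}\ne\emptyset$. Let $\ell_d$ be the number of hospitals linked to $d$, let $n_h$ be the number of doctors linked to $h$, and let $N=\sum_d\ell_d=\sum_hn_h$.

\begin{definition}
The \textbf{thickness} of a market is $\ell=N/|D|$. Its \textbf{instability} $\beta(P)$ is the least number of blocking pairs at an individually rational allocation, divided by $N$.
\end{definition}

\begin{remark}
A contract that belongs to no acceptable set of one of its parties can be deleted without changing the individually rational allocations or their blocking pairs. Our theorems may be applied after these deletions, so they do not depend on counting irrelevant pairs in $N$.
\end{remark}

\begin{example}\label{ex:small}
This market is the basic case in Appendix A of \citet{G}. Doctor $d_i$ has a contract $x_i$ with $h$ and a contract $y_i$ with $h'$. Acceptable sets are ranked as follows:
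\[
P_h: x_1x_2,\,x_1,\,\emptyset;\qquad P_{h'}:y_2,\,y_1,\,\emptyset;\qquad
P_{d_1}:y_1,\,x_1,\,\emptyset;\qquad P_{d_2}:x_2,\,y_2,\,\emptyset.
\]
There are six individually rational allocations. Contract $y_1$ blocks $\{x_1,x_2\}$, $x_2$ blocks $\{x_1\}$ and $\{x_1,y_2\}$, $x_1$ blocks $\{y_2\}$, and $y_2$ blocks $\{y_1\}$ and $\emptyset$. Hence $\beta(P)\ge1/4$.\hfill$\Diamond$
\end{example}

\subsection{The district procedure}

Take $\ell$ large and put
\[
K=\left\lfloor\frac{\ln\ell}{50\ln\ln\ell}\right\rfloor,\qquad b=K^4,\qquad\text{so that}\qquad b^{K+1}\le\ell^{1/8}.
\]
A doctor is \emph{active} if $\ell_d\ge\sqrt\ell$. The other doctors will sign nothing. They belong to at most $|D|\sqrt\ell=N/\sqrt\ell$ linked pairs.

Consider the complete $b$-ary tree with leaves on level $0$ and root on level $K+1$. Its nodes are the districts. Level $t$ has $1/w_t$ nodes, where $w_t=b^{t-K-1}$. A \emph{menu} is a nonempty subset of some $X_{dh}$. All random draws below are made independently.

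\begin{description}
\item[Placement.] Each hospital draws a uniform level in $\{1,\dots,K\}$ and sits at a uniform node of that level. Each active doctor $d$ draws a uniform leaf, whose ancestor on level $t$ is denoted by $v_t(d)$.
\item[Round $t=1,\dots,K$.] Let $g_{d,t}=\ell_dw_t/K$. Doctor $d$ is \emph{crowded} if more than $2g_{d,t}$ hospitals linked to her sit at $v_t(d)$, and then she meets nobody. Otherwise she meets at most one of these hospitals, each with probability $1/(2g_{d,t})$, and may offer it a menu. Each hospital $h$ of level $t$ signs $C_h(O_h)$, where $O_h$ is the union of the menus offered to it. Signatures are final.
\end{description}

Every hospital ends with an acceptable set. A doctor's \emph{history} lists, for each past round, the hospital she met, if any, and whether a contract was signed. A \emph{plan} tells her what to offer, if anything, as a function of her history and the hospital she meets. A \emph{strategy} is a lottery over plans. Her \emph{record} $R_{d,t}$ consists of her plan and her history after round $t$. Plans do not depend on positions in the tree.

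For a menu $M\subseteq X_{dh}$, let $W(M)=1$ if $C_h((O_h\setminus X_d)\cup M)$ contains a contract of $M$, and $W(M)=0$ otherwise. Thus $W(M)$ says whether $h$ would accept $M$, given the other doctors' offers. Enlarging $M$ cannot decrease $W(M)$. The strategies induce the \emph{acceptance rates}
\[
\pi_t(M)=\Pr\bigl(W(M)=1\mid h\text{ has level }t\bigr),\qquad \bar\pi(M)=\frac1K\sum_{t=1}^K\pi_t(M),
\]
which are continuous in the strategies.

\begin{definition}
Doctor $d$'s \textbf{search problem} at rates $\pi$ has $K$ rounds. In round $t$, independently of the past, she meets each linked hospital with probability $1/(2\ell_d)$ and nobody with probability $1/2$. A menu $M$ offered in that round is accepted with probability $\pi_t(M)$.
\end{definition}

The search problem contains no other doctors and no complementarities. The key step is that it nevertheless bounds the number of blocking pairs in the actual market.

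\begin{proposition}\label{prop:transfer}
For every $s\ge1$, the following holds once $\ell$ is large enough in terms of $s$. Fix strategies and let $\pi$ be the rates they induce. For each active doctor $d$, suppose that:
\begin{enumerate}[(i)]
\item $\M_d$ is a family of her menus, at most $s$ per hospital, containing every menu her strategy may offer;
\item each final record $R$ is assigned a subfamily $\M_d(R)\subseteq\M_d$ such that, if she ends the procedure with record $R$, every contract she then wants lies in a member of $\M_d(R)$.
\end{enumerate}
Let $\Gamma_d$ be the expectation of $\sum_{M\in\M_d(R)}\bar\pi(M)$ when $R$ is generated by her strategy in her search problem at $\pi$. Then the expected number of pairs blocking the outcome of the procedure is at most
\[
\sum_{d\text{ active}}\Gamma_d+\frac{20s^2N}{K}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:transfer}.
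\end{proof}

\subsection{Existence}

We can now prove the main result. It places no bound on the number of contracts per pair, so it covers, for instance, any finite grid of salaries.

\begin{theorem}\label{th:one}
There are absolute constants $c$ and $\ell_0$ such that every many-to-one market of thickness $\ell\ge\ell_0$ satisfies
\[
\beta(P)\le c\,\frac{(\ln\ln\ell)^2}{\ln\ell}.
\]
\end{theorem}
\begin{proof}
Let active doctor $d$ have $k_d$ acceptable contracts. For $0\le k\le k_d$, let $M_{h,k}$ consist of those among her $k$ best contracts that involve $h$. Under \emph{plan $k$}, she offers $M_{h,k}$, if it is nonempty, to each hospital $h$ she meets, until she has signed. Such plans always yield an individually rational allocation.

Given $\theta\in\prod_d[0,k_d]$, let $d$ randomize between plans $\lfloor\theta_d\rfloor$ and $\lceil\theta_d\rceil$ with mean $\theta_d$. With the induced rates and the convention $\pi_t(\emptyset)=0$, define
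\[
f_d(k)=\frac1{2\ell_d}\sum_{t=1}^K\sum_h\pi_t(M_{h,k}).
\]
This is continuous in $\theta$ and nondecreasing in $k$, and $f_d(0)=0$. Raising $k$ by one changes one menu, so it raises $f_d$ by at most $K/(2\ell_d)\le1$.

Let $L=\ln K$ and write $y_+=\max\{y,0\}$. By Brouwer's theorem there is $\theta$ with
\[
\theta_d=\sum_{k=1}^{k_d}\min\bigl\{1,(L+1-f_d(k))_+\bigr\}\quad\text{for every active }d.
\]
Then $\theta_d$ lies between the largest $k$ with $f_d(k)\le L$ and the largest $k$ with $f_d(k)\le L+1$. Hence every plan $k$ that $d$ uses satisfies
\begin{equation}\label{eq:cutoff}
f_d(k)\le L+1,\qquad\text{and either }k=k_d\text{ or }f_d(k)\ge L-1.
\end{equation}

Let $\M_d$ consist of the nonempty $M_{h,k}$ with $k\in\{\lfloor\theta_d\rfloor,\lceil\theta_d\rceil,k_d\}$, so that $s=3$. If record $R$ shows plan $k$ and a signature, let $\M_d(R)$ consist of the nonempty $M_{h,k}$. If it shows no signature, use the nonempty $M_{h,k_d}$. Both conditions of Proposition~\ref{prop:transfer} hold.

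We have $\sum_h\bar\pi(M_{h,k})=2\ell_df_d(k)/K$ and $\sum_h\bar\pi(M_{h,k_d})\le\ell_d$. In the search problem, plan $k$ ends without a signature with probability at most $e^{-f_d(k)}$. By \eqref{eq:cutoff},
\[
\Gamma_d\le\frac{2\ell_d(L+1)}K+\ell_de^{1-L}=\ell_d\,\frac{2\ln K+2+e}K.
\]
By Proposition~\ref{prop:transfer}, some outcome has at most $N(2\ln K+185)/K$ blocking pairs. The definition of $K$ gives the result.
\end{proof}

When doctors sign several contracts, pseudo-substitutability is needed only on their side.

\begin{theorem}\label{th:many}
For all integers $q,s\ge1$ there are constants $c$ and $\ell_0$ with the following property. Suppose that each pair has at most $s$ contracts, and that each doctor has a pseudo-substitutable preference whose acceptable sets have at most $q$ contracts. If $\ell\ge\ell_0$, then, for arbitrary preferences of the hospitals,
\[
\beta(P)\le c\left(\frac{\ln\ln\ell}{\ln\ell}\right)^{1/(q+1)}.
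\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.
\end{proof}

\subsection{Limits of approximate stability}

Disjoint copies of Example~\ref{ex:small} force only a bounded number of blocking partners per doctor. One might hope that this is the worst case. It is not.

\begin{theorem}\label{th:lower}
For every sufficiently large even $\ell$, there is a many-to-one market with $\ell$ hospitals and exactly one contract for each doctor--hospital pair such that
\[
\beta(P)\ge\frac1{400\sqrt\ell}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.
\end{proof}

The next example shows that Theorem~\ref{th:many} needs some bound on doctors' quotas, even if doctors are substitutable.

\begin{example}
Take $k$ pairs of doctors and $k$ pairs of hospitals. Between each pair of doctors and each pair of hospitals, place a copy of Example~\ref{ex:small}. Give each agent a utility that is additive across copies and represents her preference within each copy, with no ties. Choices are made copy by copy, so doctors are substitutable. At an individually rational allocation, every copy contains a blocking pair. Thus $\ell=2k$ and $\beta(P)\ge1/4$.\hfill$\Diamond$
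\end{example}

The restriction to bilateral deviations is also essential. A nonempty set $Z\subseteq X\setminus Y$ is a \emph{blocking set} if $Z_a\subseteq C_a(Y\cup Z)$ for every agent $a$. Corewise stability excludes all such sets.

\begin{example}
Each hospital $h\in\{1,\dots,m\}$ has two teams, $(h,0)$ and $(h,1)$. For any teams $(g,i)$ and $(h,j)$ with $g<h$, there is a specialist who belongs to exactly these two teams and is linked only to $g$ and $h$. She accepts both, and prefers $g$ if and only if $i=j$. There are also $m^3$ general doctors, who accept every hospital. Every doctor signs at most one contract. A hospital's nonempty acceptable sets are its teams, each with at most one general doctor added, and it prefers to have one.

Teams of different hospitals intersect, so at most one hospital hires at an individually rational allocation. Every other hospital has a team whose members would all join it. That team and any unmatched general doctor form a blocking set. So at least $(m-1)(m^3-1)$ of the $m^4+4m(m-1)$ linked pairs belong to a blocking set. This share tends to one while $\ell\to\infty$.\hfill$\Diamond$
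\end{example}

\section{Positioning the Results within the Literature}\label{sec:position}

\subsection{Relationship to Large-Market Existence Theorems}

\citet{JV} prove that tree-stable, and hence pairwise stable, outcomes exist for arbitrary preferences in a continuum with finitely many types. \citet{GV} extend this to Polish type spaces, with continuous utilities and a bound on the number of contracts per agent. \citet{AH} obtain stable outcomes in a continuum with finitely many types when one side is substitutable. \citet{CKK} allow firms to hire positive masses of workers, require convex and continuous choice, and derive approximately stable matchings in nearby finite economies.

These papers reach stronger conclusions in their own settings. Their assumptions ensure that a hospital is either one of many similar agents or responds only slightly to a small change in its applicants. Theorems~\ref{th:one} and~\ref{th:many} assume neither, and the markets they cover need not approach any limit economy.

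\subsection{Relationship to Other Relaxations of Stability}

\citet{NV} restore stability with couples by changing capacities. \citet{KI} ignore deviations that improve a hospital's utility by less than a given factor. We keep capacities and ordinal preferences as given.

Blocking pairs have been counted in the roommates problem \citep{ABM,GM}, in truncated deferred acceptance \citep{FKPS}, and in markets with couples \citep{MMT}. In those models hospitals, where present, rank doctors individually. Here the source of instability is an unrestricted ranking of sets.

\section{Final Remarks}\label{sec:final}

Among many-to-one markets of thickness at least $\ell$, the worst-case instability lies between orders $\ell^{-1/2}$ and $(\log\log\ell)^2/\log\ell$. We have not determined the true rate. The upper bound decays too slowly to give useful numbers for real markets, and it concerns the total number of blocking pairs rather than each doctor's count. The proofs use fixed points and do not give an efficient algorithm.

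The proof of Theorem~\ref{th:many} uses pseudo-substitutability only to give each doctor a sub-preference whose acceptable sets are closed under taking subsets. This is the property that \citet{G} single out for non-binding markets. Here it protects a doctor who fails to complete the set she was assembling. We do not know whether it can be dropped.

\appendix
\section{Appendix: Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

All random variables are finite. We write $\Ent$ for entropy and $I$ for mutual information, with natural logarithms. Besides the chain rule and Pinsker's inequality \citep{CT}, we use
\begin{equation}\label{eq:gibbs}
\E f(A,B)\le I(A;B)+\E_A\ln\E_{B'}e^{f(A,B')},
\end{equation}
where $B'$ has the law of $B$ and is independent of $A$. This is the variational inequality for relative entropy, applied to the law of $B$ given $A$.

The next two lemmas share a setting. Let $\xi=(\xi_j)_{j\in J}$ be independent labels in $\{0,1,\dots,b\}$, with $\Pr(\xi_j=i)\le1/2$ for $i\ge1$. Put $J_i=\{j:\xi_j=i\}$. Let $Z_1,\dots,Z_b$ be conditionally independent given $\xi$. Assume that the conditional law of $Z_i$ depends only on $J_i$, and that $Z_i$ determines $J_i$. In the application, $J_i$ is the population of a district and $Z_i$ describes what happens in it.

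\begin{lemma}\label{lem:split}
Every random variable $T$ on the same probability space satisfies $\sum_{i=1}^bI(T;Z_i)\le5\Ent(T)$.
\end{lemma}
\begin{proof}
Let $\psi(u,p)=u\ln(u/p)-u+p$ for $u\in[0,1]$ and $p\in(0,1]$. Taylor's formula and $\ln y\le y-1$ give
\[
(u-p)^2/2\le\psi(u,p)\le(u-p)^2/p.
\]
Hence $\psi(u,p)+\psi(1-u,1-p)\le5\psi(u,p)$ when $p\le1/2$. The relative entropy of one probability vector with respect to another is $\sum_i\psi(u_i,p_i)$. So, ignoring labels of probability zero, every random variable $U$ satisfies
\[
\sum_{i=1}^bI(U;\one[\xi_j=i])\le5I(U;\xi_j).
\]
Order $J$. The chain rule and the independence of the labels give
\[
\sum_iI(T;J_i)\le\sum_i\sum_jI(T,\xi_{<j};\one[\xi_j=i])\le5\sum_jI(T,\xi_{<j};\xi_j)=5I(T;\xi).
\]
Given $J_i$, the variable $Z_i$ is independent of $(\xi,Z_{<i})$. Therefore
\[
\sum_iI(T;Z_i\mid J_i)\le\sum_iI(T;Z_i\mid\xi,Z_{<i})\le\Ent(T\mid\xi).
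\]
Add the last two displays and use $I(T;\xi)+\Ent(T\mid\xi)=\Ent(T)$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $S\subseteq J$ satisfy $\Pr(\xi_j=i)=w$ for all $j\in S$ and $i\ge1$. Let $T$ be any random vector in $\{0,1\}^S$, and let $V_{ij}$ be a function of $Z_i$ with $|V_{ij}|\le\one[\xi_j=i]$. Then
\[
\sum_{i=1}^b\sum_{j\in S}|\Cov(T_j,V_{ij})|\le4w\sqrt b\,|S|+5b\Ent(T).
\]
\end{lemma}
\begin{proof}
Fix $i$. Given $Z_i$, draw $T^1,\dots,T^b$ independently from the conditional law of $T$. Let $\bar T$ be their average, and put $\Delta_{ij}=|\bar T_j-\E T_j|\in[0,1]$. Each $(T^k,Z_i)$ has the law of $(T,Z_i)$, so $\Cov(T_j,V_{ij})=\E[(\bar T_j-\E T_j)V_{ij}]$.

Apply \eqref{eq:gibbs} with $A=\bar T$ and $B=J_i$. Since $\ln(1+w(e^y-1))\le2wy$ for $y\in[0,1]$,
\begin{equation}\label{eq:cov}
\sum_{j\in S}|\Cov(T_j,V_{ij})|\le\E\sum_{j\in S\cap J_i}\Delta_{ij}\le I(\bar T;J_i)+2w\sum_{j\in S}\E\Delta_{ij}.
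\end{equation}
By conditional independence, $I(\bar T;J_i)\le I(T^1,\dots,T^b;Z_i)\le b\,I(T;Z_i)$. By Lemma~\ref{lem:split}, these terms sum over $i$ to at most $5b\Ent(T)$.

Next, $\bar T_j$ has conditional variance at most $1/(4b)$. With Pinsker's inequality, this gives
\[
\E\Delta_{ij}\le\frac1{2\sqrt b}+\E\bigl|\E[T_j\mid Z_i]-\E T_j\bigr|\le\frac1{2\sqrt b}+\sqrt{I(T_j;Z_i)/2}.
\]
Lemma~\ref{lem:split}, applied to the single bit $T_j$, and the Cauchy--Schwarz inequality yield $\sum_i\E\Delta_{ij}\le\sqrt b/2+\sqrt{5b\ln2/2}\le2\sqrt b$. Now sum \eqref{eq:cov} over $i$.
\end{proof}

We return to the procedure. Let $\mu_{d,t}$ be the law of $R_{d,t}$. Fix a hospital $h$ and a node $v$ on level $t\in\{1,\dots,K\}$. A subscript $v$ denotes conditioning on $h$ sitting at $v$. Let $u$ be either $v$ or the root, and let $k\in\{t,K+1\}$ be its level. For an active $d$ and a menu $M\subseteq X_{dh}$, define
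\[
e_{t,k}(M)=\sum_R\Bigl|{\Pr}_v\bigl(R_{d,k-1}=R,\ W(M)=1\mid v_k(d)=u\bigr)-\pi_t(M)\,\mu_{d,k-1}(R)\Bigr|.
\]
By the symmetry of the tree, this does not depend on the choice of $v$ on level $t$, and $\E_vW(M)=\pi_t(M)$.

\begin{lemma}\label{lem:indep}
Under the hypotheses of Proposition~\ref{prop:transfer}:
\begin{enumerate}[(a)]
\item the law of $R_{d,k-1}$ under $\Pr_v(\,\cdot\mid v_k(d)=u)$ is within $2/b$ of $\mu_{d,k-1}$ in the norm $\|\cdot\|_1$;
\item $\displaystyle\sum_d\ \sum_{M\in\M_d,\ M\subseteq X_h}e_{t,k}(M)\le7sn_h/\sqrt b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The record $R_{d,k-1}$ is determined inside the subtree rooted at $v_{k-1}(d)$. Conditionally on $d$'s leaf and on a position of $h$ outside that subtree, its law is the same for every such leaf and position. Under each of the two laws in (a), $h$ lies in that subtree with probability at most $1/b$. The two laws thus share a component of mass $1-1/b$.

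(b) Let $S$ be a set of active doctors linked to $h$. Choose one menu $M_d\subseteq X_{dh}$ for each $d\in S$, and put $T_d=W(M_d)$. We work under $\Pr_v$.

Let $J$ consist of the active doctors and the hospitals other than $h$. Give an agent label $i$ if her leaf or node lies in the subtree rooted at the $i$th child of $u$, and label $0$ otherwise. Each nonzero label has probability $w_k/b\le 1/2$ for a doctor, and at most that for a hospital. Let $Z_i$ list the agents with label $i$, their positions, and the doctors' records after round $k-1$. The first $k-1$ rounds run separately in these subtrees, and the position of $h$ is fixed. So we are in the setting of Lemma~\ref{lem:cov}.

Put
\[
a_d(R)=\E_v\bigl[(T_d-\pi_t(M_d))\,\one[R_{d,k-1}=R]\mid v_k(d)=u\bigr],
\]
and let $V_{id}=\one[\xi_d=i]\operatorname{sign}a_d(R_{d,k-1})$. Then $\sum_i\Cov(T_d,V_{id})=w_k\sum_R|a_d(R)|$. Since $b/w_k\le b^{K+1}\le\ell^{1/8}$, Lemma~\ref{lem:cov} gives
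\[
\sum_{d\in S}\sum_R|a_d(R)|\le\frac{4n_h}{\sqrt b}+5\ell^{1/8}\Ent(T).
\]

The vector $T$ is a function of $O_h$. An active doctor meets $h$ with probability at most $w_t/(2g_{d,t})=K/(2\ell_d)\le\alpha$, where $\alpha=K/\sqrt\ell$, and she has at most $s$ menus to offer it. Subadditivity of entropy gives
\[
\Ent(T)\le\Ent(O_h)\le n_h\,\alpha\ln(es/\alpha).
\]
As $K$ and $b$ are bounded by powers of $\ln\ell$, we get $5\ell^{1/8}\Ent(T)\le n_h/\sqrt b$ for large $\ell$. By (a), $e_{t,k}(M_d)\le\sum_R|a_d(R)|+2/b$. Hence $\sum_{d\in S}e_{t,k}(M_d)\le7n_h/\sqrt b$. At most $s$ choices of $S$ and $(M_d)$ cover all the menus in (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
\textbf{Step 1: Records are distributed almost as in the search problem.}
Fix an active $d$, a linked $h$, a round $t$ and a node $v$ on level $t$. Let $A$ be an event determined by $R_{d,t-1}$ and $O_h\setminus X_d$. Given the placement, $d$'s meeting in round $t$ is independent of her past and of the other doctors' offers in that round. Each of the $1/w_t$ nodes on level $t$ holds $h$ with probability $w_t/K$ and equals $v_t(d)$ with probability $w_t$. Therefore
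\[
\Pr(A,\ d\text{ meets }h\text{ in round }t)=\frac1{2\ell_d}\,{\Pr}_v\bigl(A,\ d\text{ is not crowded in round }t\mid v_t(d)=v\bigr).
\]
The number of other hospitals linked to $d$ that sit at $v$ is binomial, with mean and variance at most $g=g_{d,t}\ge\ell^{3/8}/K$. By Chebyshev's inequality, the conditional probability of being crowded is at most $g/(g-1)^2\le1/b$.

Let $A_{R,h}$ be the event that $R_{d,t-1}=R$ and $d$ meets $h$ in round $t$. Lemma~\ref{lem:indep}(a) and the definition of $e_{t,t}$ give, for $M\subseteq X_{dh}$,
\begin{align*}
\sum_R\Bigl|\Pr(A_{R,h})-\frac{\mu_{d,t-1}(R)}{2\ell_d}\Bigr|&\le\frac{3/b}{2\ell_d},\\
\sum_R\Bigl|\Pr(A_{R,h},\ W(M)=1)-\frac{\mu_{d,t-1}(R)\,\pi_t(M)}{2\ell_d}\Bigr|&\le\frac{e_{t,t}(M)+1/b}{2\ell_d}.
\end{align*}
The pair $(R,h)$ determines the menu $M$ offered, if any, and it is accepted exactly when $W(M)=1$. The probabilities of meeting $h$ without signing and of meeting nobody follow by subtraction, so each error above is counted at most twice. If $Q_t$ is the transition matrix of records in the search problem, we obtain
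\[
\|\mu_{d,t}-\mu_{d,t-1}Q_t\|_1\le\frac{4s}b+\frac1{\ell_d}\sum_{M\in\M_d}e_{t,t}(M).
\]
Let $\delta_d=\|\mu_{d,K}-\mu_{d,0}Q_1\cdots Q_K\|_1$. Transition matrices do not increase this norm, so $\delta_d$ is at most the sum of these bounds over $t$. By Lemma~\ref{lem:indep}(b) and $\sqrt b=K^2$,
\begin{equation}\label{eq:tv}
\sum_d\ell_d\delta_d\le K\Bigl(\frac{4sN}b+\frac{7sN}{\sqrt b}\Bigr)\le\frac{11sN}K.
\end{equation}

\textbf{Step 2: Counting blocking pairs.}
Suppose that an active $d$ and a hospital $h$ block with contract $x$. By (ii), $x$ lies in some $M\in\M_d(R_{d,K})$, and Lemma~\ref{lem:want} gives $W(M)=1$. So the number of blocking pairs with an active doctor is at most
\[
\sum_d\sum_{M\in\M_d}W(M)\,\one[M\in\M_d(R_{d,K})].
\]
Condition each term on the position of its hospital and apply Lemma~\ref{lem:indep}(b) with $k=K+1$. The expectation is at most
\[
\sum_d\E\sum_{M\in\M_d(R_{d,K})}\bar\pi(M)+\frac{7sN}{K^2}.
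\]
The inner sum lies in $[0,s\ell_d]$, so its expectation is at most $\Gamma_d+s\ell_d\delta_d$. Use \eqref{eq:tv} and add the at most $N/\sqrt\ell\le N/K$ pairs of inactive doctors. The total error is at most $20s^2N/K$.
\end{proof}

\section{Appendix: Proof of Theorems \ref{th:many} and \ref{th:lower}}\label{app:theorems}

\begin{proof}[Proof of Theorem \ref{th:many}]
Replace each doctor's preference by a substitutable sub-preference. By Definition~\ref{def:pseudo}, an individually rational allocation of the new market is individually rational in the original one, and has no additional blocking pairs there. So we may assume that doctors' acceptable sets are closed under taking subsets and have size at most $q$.

Let $\M_d$ consist of $d$'s singleton menus. When only these are offered, a record determines the contracts signed. Call a plan \emph{safe} if it only offers single new contracts that form an acceptable set together with those already signed. Safe plans yield an individually rational allocation. Let $\M_d(R)$ consist of the singletons of the contracts that $d$ wants at the set signed in $R$.

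The quantity $\Gamma_d(\sigma_d,\pi)$ is continuous, and linear in the strategy $\sigma_d$. By Kakutani's theorem, there is a profile $\sigma$ of lotteries over safe plans such that each $\sigma_d$ minimizes $\Gamma_d(\,\cdot\,,\pi(\sigma))$ among such lotteries. Put $z=K^{1/(q+1)}$. It suffices to find, for every $\pi$, a lottery over safe plans with
\begin{equation}\label{eq:goal}
\Gamma_d\le7qs\ell_d/z,
\end{equation}
since Proposition~\ref{prop:transfer} then gives $\beta(P)\le7qs/z+20s^2/K$.

\textbf{Step 1: A random target.}
An \emph{item} is a pair $(t,x)$ with $1\le t\le K$ and $x\in X_d$. Put $\nu(t,x)=\pi_t(\{x\})/(2s\ell_d)$ and $\lambda=z/K$. Then $\sum_x\nu(t,x)\le1$ and $\lambda\le1$. Draw a set $S$ with at most one item per round, independently across rounds, so that $\Pr((t,x)\in S)=\lambda\nu(t,x)$. We apply $C_d$ to a set of items by forgetting the rounds. Let $B\subseteq S$ contain the earliest item of each contract in $C_d(S)$. Then $|B|\le q$.

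Let $S_{-t}$ be $S$ without round $t$. Let $A_{t,x}$ be the event that $x$ does not occur in $S_{-t}$ and is chosen when added to it. This event is independent of round $t$, and together with $(t,x)\in S$ it implies $(t,x)\in B$. Thus $\sum_{t,x}\lambda\nu(t,x)\Pr(A_{t,x})\le q$.

If $d$ wants $x$ at $C_d(S)$, then by Lemma~\ref{lem:want} either $A_{t,x}$ holds or $S$ has an item in round $t$. The latter has probability at most $\lambda$. Hence
\begin{equation}\label{eq:target}
\sum_x\bar\pi(\{x\})\Pr\bigl(d\text{ wants }x\text{ at }C_d(S)\bigr)\le\frac{2s\ell_d}K\Bigl(\frac q\lambda+\lambda K\Bigr)\le\frac{2(q+1)s\ell_d}z.
\end{equation}

\textbf{Step 2: Assembling the target.}
Let $B_{<t}$ be the part of $B$ from rounds before $t$, and put $p(t,x\mid F)=\Pr((t,x)\in B\mid B_{<t}=F)$. Suppose that $d$ has signed the items $F$ and meets $h$ in round $t$. Let her offer at most one contract, each $x\in X_{dh}$ with probability
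\[
\frac1s\min\Bigl\{1,\frac{p(t,x\mid F)}{\nu(t,x)}\Bigr\},
\]
taken to be zero if $p(t,x\mid F)$ is zero or undefined. She offers $x$ only if $F\cup\{(t,x)\}$ is contained in a possible value of $B$. Subsets of acceptable sets are acceptable, so drawing these decisions in advance gives a lottery over safe plans.

In the search problem she then signs $(t,x)$ with conditional probability $\min\{\nu(t,x),p(t,x\mid F)\}$. Call $(t,F)$ \emph{bad} if $p(t,x\mid F)>\nu(t,x)$ for some $x$. We can couple her search with $B$ so that she signs exactly $B$, unless $B_{<t}=F$ for a bad $(t,F)$. For a bad pair, $|F|\le q-1$ and
\[
\Pr(B_{<t}=F)\le\frac{\Pr(F\cup\{(t,x)\}\subseteq S)}{\nu(t,x)}=\lambda\prod_{(t',x')\in F}\lambda\nu(t',x').
\]
For each $F$ only the earliest bad $t$ matters, because $B_{<t'}=F$ at a later $t'$ implies $B_{<t}=F$. Since $\sum_{t,x}\lambda\nu(t,x)\le z$, the coupling fails with probability at most
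\[
\lambda\sum_{j=0}^{q-1}\frac{z^j}{j!}\le\frac{ez^q}K=\frac ez.
\]
A failure contributes at most $s\ell_d$. With \eqref{eq:target}, we get $\Gamma_d\le(2q+2+e)s\ell_d/z$, which implies \eqref{eq:goal}.
\end{proof}

In the next construction, each of two groups of hospitals leaves a pattern of unmatched doctors. To avoid blocking with them, a hospital in the other group must match that pattern. The preferences ensure that the two groups cannot both do so.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\ell=2m$. A tournament is a set in which, of any two distinct elements, exactly one beats the other, and no element beats itself. By \citet{Er}, there is a finite tournament $\mathcal I$ such that, for every set of at most $m^2$ elements, some element beats all of them.

Let $\Omega=\{-1,1\}^{\{1,\dots,m\}\times\mathcal I}$, and let $\E$ denote the average over $\tau\in\Omega$. A function $\phi:\Omega\to\{-1,1\}$ \emph{tracks} the coordinate $(r,i)$ if $|\E[\phi(\tau)\tau_{r,i}]|\ge1/m$. The coordinates are orthonormal, so $\phi$ tracks at most $m^2$ of them. Choose $i(\phi)\in\mathcal I$ that beats every $i$ for which $\phi$ tracks some $(r,i)$.

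\textbf{Step 1: The market.}
For $j\in\{1,2\}$, there are hospitals $H^j=\{h^j_1,\dots,h^j_m\}$ and a population $D^j$. The population consists of disjoint groups $G^j(\tau,\epsilon)$ of $2m^2$ doctors, one for each $\tau\in\Omega$ and $\epsilon\in\{-1,1\}$. Doctors in $D^j$ sign at most one contract, accept every hospital, and rank $H^{3-j}$ above $H^j$. We identify a hospital's contracts with doctors. Note that $N=16m^3|\Omega|$.

A set $A\subseteq D^j$ is \emph{balanced} if, for each $\tau$, its numbers of doctors from $G^j(\tau,1)$ and $G^j(\tau,-1)$ differ by at most one. Put $\phi_A(\tau)=-1$ if the first number is larger, and $\phi_A(\tau)=1$ otherwise.

For $h^j_r$, call $A\cup B$, with $A\subseteq D^j$ and $B\subseteq D^{3-j}$, \emph{admissible} if $A$ is balanced and the following holds with $i=i(\phi_A)$. For each $\tau$, the set $B$ has at most $m$ doctors from the \emph{allowed} group $G^{3-j}(\tau,\tau_{r,i})$ and none from $G^{3-j}(\tau,-\tau_{r,i})$. The hospital ranks admissible sets above all others. Among them it prefers larger $|A|$, then larger $|B|$, with ties broken arbitrarily.

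Fix an individually rational allocation. The empty set is admissible, so each $h_r^j$ holds an admissible set $A\cup B$. Write $\phi^j_r=\phi_A$ and $i^j_r=i(\phi_A)$. This hospital wants two kinds of doctors whom it does not hold:
\begin{enumerate}[(a)]
\item any doctor $d$ in a group $G^j(\tau,\phi^j_r(\tau))$, because $A\cup\{d\}$ is admissible and better than $A\cup B$;
\item any doctor in an allowed group from which it holds fewer than $m$ doctors.
\end{enumerate}

\textbf{Step 2: Tracking is never mutual.}
Say that $h^j_r$ tracks $h^{3-j}_{r'}$ if $\phi^j_r$ tracks $(r',i^{3-j}_{r'})$. In that case $i^j_r$ beats $i^{3-j}_{r'}$, so no two hospitals track each other. By symmetry we may assume that $\sum_rk_r\le m^2/2$, where $k_r$ is the number of hospitals tracked by $h^1_r$.

Put $\zeta(\tau)=\sum_{r=1}^m\tau_{r,i^2_r}$, a sum of $m$ independent signs. In $\E[\phi^1_r\zeta]$, the tracked terms contribute at most $\sqrt{k_r}$ by the Cauchy--Schwarz inequality, and the others at most $1$. Hence
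\begin{equation}\label{eq:track}
\frac1m\sum_r\E(-\phi^1_r\zeta)_+=\frac1{2m}\sum_r\bigl(\E|\zeta|-\E[\phi^1_r\zeta]\bigr)\ge\frac{\E|\zeta|-\sqrt{m/2}-1}2.
\end{equation}

\textbf{Step 3: Counting blocking pairs.}
Fix $\tau$ and consider the two groups $G^1(\tau,\pm1)$. Let $u$ be the number of hospitals in $H^2$ that hold fewer than $m$ doctors from these groups. In each group, at least $m^2$ doctors are not held by $H^2$. By (b), these $u$ hospitals belong to at least $m^2u$ blocking pairs with doctors of the two groups.

The number of doctors hired from $G^1(\tau,\epsilon)$ minus the number hired from $G^1(\tau,-\epsilon)$ is at most $m\epsilon\zeta(\tau)+mu$ for $H^2$, and at most $m$ for $H^1$. The groups have equal size. So $G^1(\tau,\epsilon)$ has at least $m[(-\epsilon\zeta(\tau))_+-u-1]$ unmatched doctors. By (a), all of them block with each $h^1_r$ such that $\phi^1_r(\tau)=\epsilon$.

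The number of blocking pairs involving the two groups is therefore at least
\[
m^2u+m\sum_r\bigl[(-\phi^1_r(\tau)\zeta(\tau))_+-u-1\bigr]=m\sum_r\bigl[(-\phi^1_r(\tau)\zeta(\tau))_+-1\bigr].
\]
Sum over $\tau$ and use \eqref{eq:track}. We have $\E|\zeta|/\sqrt m\to\sqrt{2/\pi}$ and $(\sqrt{2/\pi}-\sqrt{1/2})/2>0.045$. So, for large $m$, there are at least $0.04\,m^{5/2}|\Omega|$ blocking pairs. Dividing by $N$ gives $\beta(P)\ge1/(400\sqrt m)\ge1/(400\sqrt\ell)$.
\end{proof}

\end{document}
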